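\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oh}{\mathcal O}

\begin{document}

\title{Analytic Singularly Perturbed Systems with a Prescribed Continuous Average and No Selection of Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how far the Lipschitz condition on the reduced average system can be weakened in closeness of solutions results for singularly perturbed systems. Let $F$ be any continuous vector field on a closed ball of $\R^n$ that points strictly inward on the boundary. We construct a real-analytic system with $n+6$ fast states whose boundary layer converges exponentially to a fixed manifold, is uniquely ergodic, and produces $F$ as a uniform average. In this one system, every solution of $\dot x=F(x)$ is the limit of the slow state along some sequence $\eps_j\to0$, for almost every initial fast state. If the initial fast state is uniformly distributed, every probability law on the solutions from a given point is a subsequential limit law. Hence, for convergence of the slow state, the Lipschitz condition can be replaced by uniqueness of the reduced solution and by no weaker condition on $F$. The construction does not prescribe the rate at which the time averages converge.
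\end{abstract}

\section{Introduction}

When the fast state of a two-time scale system keeps oscillating, a reduced model for the slow state is obtained by averaging along the boundary layer. Artstein and Vigodner \cite{AV} showed that limits of the slow motion solve an averaged equation or inclusion; see also \cite{Grammel,TMN}. Such results place the slow state near the \emph{set} of reduced solutions. Deghat, Ahmadizadeh, Ne\v si\'c and Manzie \cite{DANM} (see also the journal version \cite{DANM2}) bound its distance from \emph{the} reduced solution, and obtain the order $\Oh(\sqrt\eps)$ under an extra condition on the convergence of the averages. Their four standing assumptions are Lipschitz data, forward invariance, an exponentially convergent boundary layer with a uniform average $f_{av}$, and Lipschitz continuity of $f_{av}$.

The last assumption concerns a function that is rarely available in closed form, and there are two ways in which one might hope to remove it. Analytic data and a unique invariant measure for the boundary layer might force some regularity on $f_{av}$. Failing that, the full-order system, which is well posed for every $\eps>0$, might select one of the reduced solutions, or at least one probability law on them.

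Particular irregular averages are known. Ibrahim and Monneau \cite{IM} give a square-root singularity for analytic data and a logarithmic one for Lipschitz data. Avila, Last, Shamis and Zhou \cite{ALSZ} show that the integrated density of states of the almost Mathieu operator, which is an average over an analytic quasi-periodic system, can have a modulus of continuity arbitrarily close to logarithmic. Failures of convergence are also known. Artstein \cite{Art} studies nonuniqueness at the switching states of a limit system, and the examples of \cite{BK,KKM} use fast dynamics with many invariant measures. For specially constructed rough fields, neither smoothing \cite{DG} nor vanishing noise \cite{GGS} selects a solution. The laws that can be selected when the regularization is allowed to vary are studied in \cite{RSV}.

This paper shows that both hopes fail completely. \emph{Every} continuous field on a ball that points strictly inward is the average of a real-analytic system which satisfies the first three assumptions of \cite{DANM} and has a uniquely ergodic boundary layer. The functions $f$ and $g$ of this system do not depend on $\eps$. Yet \emph{every} reduced solution, from every initial point, is a limit of its slow state for almost every initial fast state, and every law on the reduced solutions from a given point is a limit law. The conclusion of \cite{AV,TMN}, that limit points are reduced solutions, therefore cannot be sharpened for any such field. To our knowledge, neither the realization of an arbitrary average nor this converse was known.

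The proof uses the approximation by conjugation method of Anosov and Katok \cite{AK}, in the Baire category form of Fathi and Herman \cite{FH}. As in Fayad and Katok \cite{FK}, the conjugacies are entire functions, which makes the limit analytic. We add two kinds of conjugacy. The first drives all time averages towards the prescribed field. The second makes the slow state obey a chosen feedback law at one value of $\eps$, and can be applied repeatedly without affecting the first.

\emph{Notation:}
\begin{itemize}
\item $K$ is the closed ball of radius $R$ about the origin of $\R^n$, and $\T=\R/\Z$. The distance from $z$ to a set $\eta$ is $\|z\|_\eta$.
\item $\mathcal X$ is the space of continuous maps $[0,\infty)\to K$, with uniform convergence on bounded intervals. We write $\|y\|_{[0,T]}=\max_{0\le t\le T}\|y(t)\|$.
\item A function is of class $\mathcal L$ if it is continuous, positive and strictly decreasing to zero.
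\item A real matrix function on $\R^n\times\T^k$ is \emph{entire} if its entries extend holomorphically to $\mathbb C^{n+k}$.
\end{itemize}

\section{Preliminaries}

Let $M\subset\R^m$ be compact. We study
\begin{equation}\label{eq:sp}
\dot x=f(x,z,\eps),\qquad \eps\dot z=g(x,z,\eps),\qquad (x(0),z(0))=(x_0,z_0)\in K\times M,
\end{equation}
and write $x_\eps(\cdot;x_0,z_0)$ for the slow component of the solution. For frozen $x$, let $z_b(\tau;x,z_0)$ solve the boundary layer system
\begin{equation}\label{eq:bl}
dz_b/d\tau=g(x,z_b,0),\qquad z_b(0)=z_0 .
\end{equation}
The assumptions are numbered as in \cite{DANM}.

\begin{assumption}[Lipschitz data]\label{a1}
The maps $f$ and $g$ have a Lipschitz constant $L$ on $K\times M\times[0,\eps_1]$ for some $\eps_1>0$.
\end{assumption}

\begin{assumption}[Invariance]\label{a2}
For $0<\eps\le\eps_1$, solutions of \eqref{eq:sp} remain in $K\times M$. Solutions of \eqref{eq:bl} remain in $M$.
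\end{assumption}

\begin{assumption}[Uniform average]\label{a3}
The solutions of \eqref{eq:bl} approach a set $\eta\subset M$ exponentially. There are $f_{av}:K\to\R^n$ and $\gamma\in\mathcal L$ such that, for all $(x,z_0)\in K\times M$ and $s>0$,
\begin{equation}\label{eq:avg}
\Big\|\frac1s\int_0^s f\big(x,z_b(\tau;x,z_0),0\big)\,d\tau-f_{av}(x)\Big\|\le\gamma(s).
\end{equation}
\end{assumption}

\begin{assumption}\label{a4}
The map $f_{av}$ is Lipschitz.
\end{assumption}

\begin{remark}
In \cite{DANM}, the right side of \eqref{eq:avg} carries a class-$\mathcal K_\infty$ factor in $\max\{\|x\|,\|z_0\|\}$. This makes no difference in our examples, where $0\notin M$. That paper also asks that $x+\int_0^t f(x,z_b,0)$ stay in $K$. Imposed for all $t$, this would force $f_{av}=0$. It is used there only on time intervals that shrink with $\eps$, and in that form it holds for all the systems constructed below.
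\end{remark}

For a continuous $F:K\to\R^n$, let $\mathcal S\subset\mathcal X$ be the set of solutions of the reduced system $\dot y=F(y)$, and let $\mathcal S(x_0)$ consist of those with $y(0)=x_0$. Both sets are compact by the Arzel\`a--Ascoli theorem. The next lemma records what remains true without Assumption~\ref{a4}. It is known \cite{AV,TMN}, and a short proof is included in the Appendix.

\begin{lemma}\label{lem:known}
Under Assumptions~\ref{a1}--\ref{a3}, $F=f_{av}$ is continuous. The family $x_\eps(\cdot;x_0,z_0)$ is relatively compact in $\mathcal X$, and its limit points as $\eps\to0$ lie in $\mathcal S(x_0)$.
\end{lemma}

\section{Main result}

Throughout this section, $F:K\to\R^n$ is a given continuous map with
\begin{equation}\label{eq:in}
\langle F(x),x\rangle<0\quad\text{for }\|x\|=R .
\end{equation}
Any continuous field on a smaller ball extends to such a map. We first describe a family of systems, then state three lemmas, and then prove that the family contains the required example.

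Choose $c>0$ with $\langle F(x),x\rangle<-cR$ for $\|x\|=R$, and a polynomial map $F_0$ with $\|F-F_0\|<c/2$ on $K$. Put $d=n+2$, write $v\in\R^d$ as $(v_1,v',v_d)$ with $v'\in\R^n$, and define
\begin{equation}\label{eq:f}
f(x,v)=F_0(x)+c\,\frac{v_1v'}{\|v\|^2},\qquad v\ne0 .
\end{equation}
This function is unchanged when $v$ is multiplied by a nonzero scalar. Since $\|f(x,v)-F(x)\|<c$, it points strictly inward on the boundary of $K$.

The fast state is $z=(z_1,z_2,z_3)\in\R^2\times\R^2\times\R^d$, so $m=n+6$. We use polar coordinates $z_i=r_i(\cos2\pi\theta_i,\sin2\pi\theta_i)$ for $i=1,2$, and $z_3=r_3\sigma$ with $\|\sigma\|=1$. Let $\mathcal E$ be the space of pairs $(\alpha,A)$, where $\alpha\in\R$ and $A$ is an entire $d\times d$ matrix function on $\R^n\times\T^2$. With locally uniform convergence on $\mathbb C^{n+2}$, it is completely metrizable. Each pair defines the system
\begin{equation}\label{eq:sys}
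\begin{aligned}
\dot x&=f(x,\sigma), & \eps\dot r_i&=1-r_i\quad(i=1,2,3),\\
\eps\dot\theta&=(1,\alpha), & \eps\dot\sigma&=A(x,\theta)\sigma-\langle A(x,\theta)\sigma,\sigma\rangle\sigma .
\end{aligned}
\end{equation}
Its right sides are independent of $\eps$ and are real-analytic in $(x,z)$ wherever $r_1r_2r_3\neq0$. Let
\[
M=\{\tfrac12\le r_1,r_2,r_3\le\tfrac32\},\qquad \eta=\{r_1=r_2=r_3=1\}.
\]
Assumptions~\ref{a1} and~\ref{a2} hold, and $\|z_b(\tau)\|_\eta=e^{-\tau}\|z_0\|_\eta$.

The slow state depends on $z_0$ only through the initial value $\zeta$ of $(\theta,\sigma)$ in $Y=\T^2\times\mathbb S^{d-1}$, so we also write $x_\eps(\cdot;x_0,\zeta)$. The uniform distribution on $M$ projects to the normalized volume $\lambda$ on $Y$. Finally, $\sigma=v/\|v\|$, where $v$ solves the linear equation $\eps\dot v=A(x,\theta)v$.

A \emph{gauge} is a map $B:\R^n\times\T^2\to GL(d,\R)$ such that $B$ and $B^{-1}$ are entire. Define
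\[
A_{\alpha,B}=(\partial_{\theta_1}B+\alpha\,\partial_{\theta_2}B)B^{-1},\qquad \Sigma(\alpha,B)=(\alpha,A_{\alpha,B})\in\mathcal E .
\]
The boundary layer solutions of $\Sigma(\alpha,B)$ are $v(\tau)=B(x,\theta(\tau))w$ with $w$ constant. An \emph{observable} is a smooth function $h(x,\theta,v)$, $v\ne0$, that depends on $v$ only through $v/\|v\|$. For $u\in\R^n$ write $\hat u=(1,u,0)\in\R^d$, and put
\[
\Phi_B^h(x,w)=\int_{\T^2}h\big(x,\theta,B(x,\theta)w\big)\,d\theta,\qquad \varphi_B(x,u)=\Phi_B^f(x,\hat u).
\]
We call $B$ \emph{admissible} if there is a continuous $u_B:K\to\R^n$ such that, for all $x\in K$,
\begin{equation}\label{eq:adm}
\varphi_B(x,u_B(x))=F(x),\qquad \det\partial_u\varphi_B(x,u_B(x))\ne0 .
\end{equation}
The identity gauge is admissible, because $u\mapsto u/(1+\|u\|^2)$ is a diffeomorphism from the open unit ball onto the open ball of radius $1/2$. Let $\mathcal D$ be the set of all $\Sigma(\alpha,B)$ with $\alpha\in\R$ and $B$ admissible.

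For admissible $B$, the map $(x,u)\mapsto(x,\varphi_B(x,u))$ is injective on the compact graph of $u_B$ and is a local diffeomorphism at each point of it. It is therefore a diffeomorphism near that graph. This gives an open neighborhood $\Omega\subset\R^{2n}$ of the graph of $F$ and a smooth $U:\Omega\to\R^n$ with
\begin{equation}\label{eq:U}
\varphi_B(x,U(x,p))=p,\qquad (x,p)\in\Omega .
\end{equation}
A \emph{feedback} is a smooth map $u:\R\times\R^n\to\R^n$. We denote by $\xi(\cdot;s,x_0)$ the solution of
\begin{equation}\label{eq:xi}
\dot\xi(t)=\varphi_B\big(\xi(t),u(s+t,\xi(t))\big),\qquad \xi(0)=x_0\in K .
\end{equation}
It stays in $K$, since $\varphi_B$ is an average of values of $f$.

In the next three lemmas, $B$ is admissible and $\mathcal N\subset\mathcal E$ is an open neighborhood of $\Sigma(\alpha,B)$. The proofs are in the Appendix.

\begin{lemma}[Averaging]\label{lem:avg}
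Let $\mathcal H$ be a finite set of observables containing $f$, and let $\delta>0$. There are a pair in $\mathcal N\cap\mathcal D$, a time $S>0$, and functions $m^h$ on $K$ with $m^f=F$, such that the following holds. For $h\in\mathcal H$ and $x\in K$, the average of $h$ over $[0,S]$ along any boundary layer solution of this pair is within $\delta$ of $m^h(x)$.
\end{lemma}

\begin{lemma}[Tracking]\label{lem:track}
Let $u$ be a feedback, $T,\delta,\eps_0>0$ and $P>T+1$. There are a pair $\Sigma(\alpha',B')\in\mathcal N$ with $\varphi_{B'}=\varphi_B$, a number $\eps\in(0,\eps_0)$, a map $s:Y\to[0,P)$ that is uniformly distributed under $\lambda$, and sets $G(x_0)\subset Y$ with $\lambda(G(x_0))>1-\delta$, such that this pair satisfies
\[
\|x_\eps(\cdot;x_0,\zeta)-\xi(\cdot;s(\zeta),x_0)\|_{[0,T]}<\delta
\]
whenever $x_0\in K$, $\zeta\in G(x_0)$ and $s(\zeta)\le P-T-1$. In particular, $B'$ is admissible.
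\end{lemma}

The starting time $s(\zeta)$ cannot be chosen, so we need feedbacks that work for most starting times.

\begin{lemma}[Feedback]\label{lem:fb}
Let $y\in\mathcal S$, $T>0$ and $0<\delta<1$. There is a feedback $u$, periodic in its first argument with some period $P_0$, such that $\|\xi(\cdot;s,y(0))-y\|_{[0,T]}<\delta$ for all $s\in[0,(1-\delta)P_0]$.
\end{lemma}

\begin{theorem}[Prescribed average and no selection]\label{thm}
Let $F:K\to\R^n$ be continuous and satisfy \eqref{eq:in}. Let $\rho(\eps)>0$ tend to zero as $\eps\to0$. There is a pair $(\alpha,A)\in\mathcal E$ for which the analytic system \eqref{eq:sys} has the following properties.
\begin{enumerate}
\item[(i)] Assumptions~\ref{a1}--\ref{a3} hold with $f_{av}=F$. For each $x\in K$, the boundary layer system has exactly one invariant probability measure in $M$.
\item[(ii)] For every $x_0\in K$ and $y\in\mathcal S(x_0)$, there is a sequence $\eps_j\to0$ such that $x_{\eps_j}(\cdot;x_0,z_0)\to y$ in $\mathcal X$ for almost every $z_0\in M$. For every $x_0$ and almost every $z_0$, the set of limit points of $x_\eps(\cdot;x_0,z_0)$ as $\eps\to0$ equals $\mathcal S(x_0)$.
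\item[(iii)] Let $z_0$ be uniformly distributed on $M$. For every $x_0\in K$ and every Borel probability measure $\mu$ on $\mathcal S(x_0)$, there is a sequence $\eps_j\to0$ along which the law of $x_{\eps_j}(\cdot;x_0,z_0)$ converges weakly to $\mu$.
\item[(iv)] There is a sequence $\eps_j\to0$ such that, for every $T>0$, every $x_0\in K$ and almost every $z_0\in M$,
\[
\frac1{\rho(\eps_j)}\min_{y\in\mathcal S}\|x_{\eps_j}(\cdot;x_0,z_0)-y\|_{[0,T]}\to\infty .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For each $j\ge1$ we define three open subsets $\mathcal U_j,\mathcal V_j,\mathcal W_j$ of $\mathcal E$ and show that each meets $\mathcal D$ in a dense subset of $\mathcal D$. Openness will follow from compactness and from the continuous dependence of solutions, at fixed $\eps$, on $(\alpha,A)$ and on the initial state. For density, fix $\Sigma(\alpha,B)$ with $B$ admissible and an open neighborhood $\mathcal N$ of it.

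\emph{The sets $\mathcal U_j$.} Let $h_1,h_2,\dots$ be smooth functions that are dense in $C(Y)$. A pair belongs to $\mathcal U_j$ if there is $S>0$ such that, for every $x\in K$, the boundary layer averages over $[0,S]$ have two properties:
\begin{itemize}
\item every average of $f$ is at distance less than $1/j$ from $F(x)$;
\item for each $i\le j$, any two averages of $h_i$ differ by less than $1/j$.
\end{itemize}
This set is open, and it meets $\mathcal N\cap\mathcal D$ by Lemma~\ref{lem:avg}.

\emph{The sets $\mathcal V_j$.} Let $\mathcal T_j$ be the compact set of tuples $(y_1,\dots,y_j)\in\mathcal S^j$ whose members have the same initial point, denoted by $x_0$. A pair \emph{serves} a tuple if there are $\eps<1/j$ and disjoint compact sets $E_1,\dots,E_j\subset Y$ such that
\begin{equation}\label{eq:serve}
\lambda(E_i)>\frac{1-2^{-j}}{j},\qquad \|x_\eps(\cdot;x_0,\zeta)-y_i\|_{[0,j]}<\frac1j\quad\text{for }\zeta\in E_i .
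\end{equation}
The same $\eps$ and $E_i$ then work for all nearby pairs and tuples. Hence the pairs that serve every tuple in a given compact set form an open set. Let $\mathcal V_j$ consist of the pairs that serve all of $\mathcal T_j$.

Put $T=j$ and $\delta=2^{-j}/(j+2)$. Given a tuple, apply Lemma~\ref{lem:fb} to each $y_i$ to obtain a feedback $u_i$ with period $P_i$. For large $P$, take a feedback $u$ that equals $u_i$ when $(i-1)P/j\le s\le iP/j-1$. Let
\[
I_i=\big[(i-1)P/j,\ iP/j-1-T\big]\cap\big([0,(1-\delta)P_i]+P_i\Z\big).
\]
These are disjoint compact subsets of $[0,P-T-1]$. If $P$ is large enough, then
\begin{equation}\label{eq:prog}
|I_i|>(1-2\delta)\frac Pj,\qquad \|\xi(\cdot;s,x_0)-y_i\|_{[0,T]}<\delta\quad\text{for }s\in I_i .
\end{equation}
With $u$, $P$ and the $I_i$ unchanged, \eqref{eq:prog} also holds for all nearby tuples. Thus $\mathcal T_j$ is a union of compact sets $\mathcal K_1,\dots,\mathcal K_l$, on each of which \eqref{eq:prog} holds with a single choice of $u$, $P$ and the $I_i$.

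Apply Lemma~\ref{lem:track} with the choice made for $\mathcal K_1$ and with $\eps_0=1/j$. For any tuple in $\mathcal K_1$, the disjoint sets $\{\zeta\in G(x_0):s(\zeta)\in I_i\}$ have measure greater than
\[
\frac{1-2\delta}{j}-\delta=\frac{1-2^{-j}}{j}.
\]
On the $i$th set, $\|x_\eps-y_i\|_{[0,j]}<2\delta<1/j$. Passing to compact subsets shows that $\Sigma(\alpha',B')$ serves all of $\mathcal K_1$. Replace $\mathcal N$ by an open subset that contains this pair and whose members all serve $\mathcal K_1$.

Condition \eqref{eq:prog} involves $B$ only through $\varphi_B$, and $\varphi_{B'}=\varphi_B$. The choices made for $\mathcal K_2,\dots,\mathcal K_l$ therefore remain valid for $B'$, and the step can be repeated. After $l$ steps we reach a pair in $\mathcal V_j\cap\mathcal D$ that lies in the original neighborhood.

\emph{The sets $\mathcal W_j$.} A pair belongs to $\mathcal W_j$ if there is $\eps<1/j$ such that, for every $x_0\in K$, the inequality
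\begin{equation}\label{eq:far}
\min_{y\in\mathcal S}\|x_\eps(\cdot;x_0,\zeta)-y\|_{[0,1/j]}>j\rho(\eps)
\end{equation}
holds on a compact set of $\zeta$ of measure greater than $1-2^{-j}$. This set is open because $K$ is compact.

Approximating $F$ plus a small constant vector, choose a polynomial map $\tilde F$ that differs from $F$ at every point of $K$ and whose graph over $K$ lies in $\Omega$. Take a feedback equal to $U(x,\tilde F(x))$ for $x\in K$. Then \eqref{eq:xi} reads $\dot\xi=\tilde F(\xi)$. On $[0,1/j]$, its solutions form a compact set that contains no solution of $\dot y=F(y)$. They are therefore at distance at least $2\delta_1$ from $\mathcal S$ on that interval, for some $\delta_1>0$. Apply Lemma~\ref{lem:track} with $T=1$, $P=2^{j+2}$, $\delta=\min\{\delta_1,2^{-j-1}\}$, and $\eps_0\le1/j$ so small that $j\rho<\delta_1$ on $(0,\eps_0)$. The resulting pair lies in $\mathcal W_j\cap\mathcal N\cap\mathcal D$.

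By Baire's theorem in the closure of $\mathcal D$, some pair $(\alpha,A)$ belongs to all the sets $\mathcal U_j$, $\mathcal V_j$ and $\mathcal W_j$. We verify the four claims for this pair.

(i) Let $S_j$ be the time given by $\mathcal U_j$. Cut $[0,s]$ into intervals of length $S_j$ and a remainder. Since $\|f-F\|<c$, the left side of \eqref{eq:avg} with $f_{av}=F$ is at most $\min\{c,\,1/j+cS_j/s\}$ for every $j$. Its supremum over $K\times M$ is thus bounded and tends to zero as $s\to\infty$, so it is dominated by a function of class $\mathcal L$. The other requirements of Assumptions~\ref{a1}--\ref{a3} were checked after \eqref{eq:sys}.

Invariant probability measures of the boundary layer exist by compactness, and they are supported on $\eta\cong Y$. By the definition of $\mathcal U_j$, the integrals of $h_i$ with respect to two of them differ by at most $1/j$ for every $j\ge i$. The two measures therefore coincide.

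(ii) Use \eqref{eq:serve} for the tuple $(y,\dots,y)$, and call the resulting parameter $\eps_j$. Then $\|x_{\eps_j}-y\|_{[0,j]}<1/j$ outside a set of measure less than $2^{-j}$. The Borel--Cantelli lemma gives the first claim. For the second, apply the first to a countable dense subset of $\mathcal S(x_0)$. The set of limit points is closed, and by Lemma~\ref{lem:known} it is contained in $\mathcal S(x_0)$.

(iii) Choose tuples in $\mathcal S(x_0)^j$ whose empirical measures $\mu_j$ converge weakly to $\mu$, and let $\eps_j$ be given by \eqref{eq:serve}. For every bounded uniformly continuous function on $\mathcal X$, \eqref{eq:serve} shows that the difference between its integrals with respect to $\mu_j$ and to the law of $x_{\eps_j}$ tends to zero.

(iv) Let $\eps_j$ be given by $\mathcal W_j$. For each $x_0$, the Borel--Cantelli lemma shows that almost every $\zeta$ satisfies \eqref{eq:far} for all large $j$. The claim follows because $1/j\le T$ for large $j$.
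\end{proof}

Lemma~\ref{lem:known} and Theorem~\ref{thm} identify the exact substitute for Assumption~\ref{a4}.

\begin{corollary}\label{cor}
Let $F$ be continuous and satisfy \eqref{eq:in}, and let $x_0\in K$. If $\mathcal S(x_0)$ has one element, then $x_\eps(\cdot;x_0,z_0)$ converges to it for every $z_0$ and every system satisfying Assumptions~\ref{a1}--\ref{a3} with $f_{av}=F$. Otherwise there is an analytic system of this kind for which $x_\eps(\cdot;x_0,z_0)$ has no limit for almost every $z_0$, and has no limit in law when $z_0$ is uniformly distributed.
\end{corollary}

\begin{remark}[The rate $\gamma$]
The theorem gives no control of $\gamma$, and no single $\gamma$ could serve every $F$. Indeed, \eqref{eq:avg} and Gronwall's inequality give
\[
\|f_{av}(x)-f_{av}(\bar x)\|\le2\gamma(s)+Le^{Ls}\|x-\bar x\|\qquad\text{for all }s>0 .
\]
When $F$ is Lipschitz, all four assumptions hold, and part (iv) shows that they imply no order of approximation. Some condition on $\gamma$, as in \cite[Theorem~1(ii)]{DANM}, is therefore needed for a rate. Slow convergence caused by nearly resonant frequencies is a familiar effect, and the main content of the theorem lies in parts (i)--(iii).
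\end{remark}

\section{Examples}

We first apply Theorem~\ref{thm} to a field with no uniqueness anywhere. Hartman \cite{Hartman}, following Lavrentieff, constructed a continuous function $V$ on $\R^2$ such that every initial value problem for $dy/dt=V(t,y)$ has more than one solution on every interval to the right of the initial time. Let $F=(1,V)$ on the unit disc, extended to the disc of radius $2$ so that \eqref{eq:in} holds. We obtain an analytic system with two slow and eight fast states that satisfies Assumptions~\ref{a1}--\ref{a3}. For every $x_0$ in the open unit disc and almost every $z_0$, its slow state fails to converge on every interval $[0,T]$, however short.

The second example is explicit and has Lipschitz data. It shows that the rate $\gamma(s)=\Oh(1/s)$, which holds in the example of \cite{DANM}, does not replace Assumption~\ref{a4} either. Its boundary layer is of the type in \cite[Example~1.2]{IM}. With $K=[-1,1]$ and polar coordinates $(r,\vartheta)$ on the annulus $\frac12\le r\le\frac32$, consider
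\[
\dot x=-(1+x)(|x|+1-\cos\vartheta),\qquad \eps\dot\vartheta=|x|+1-\cos\vartheta,\qquad \eps\dot r=1-r .
\]
For frozen $x$, the increment of $\vartheta$ over a fast time $s$ is within $2\pi$ of $s\sqrt{x^2+2|x|}$. Hence Assumptions~\ref{a1}--\ref{a3} hold with
\[
f_{av}(x)=-(1+x)\sqrt{x^2+2|x|},\qquad \gamma(s)=4\pi/s .
\]
Let $x_0>0$ and $\eps\le1$, and put $X=\ln(1+x)$. Along the solution, $\vartheta=\vartheta_\eps-X/\eps$, where $\vartheta_\eps=\vartheta(0)+\ln(1+x_0)/\eps$. If $\vartheta_\eps\in2\pi\Z$, then $x=0$ is an equilibrium of the resulting scalar equation, and $x_\eps(t)>0$ for all $t$. If $\vartheta_\eps\in\pi+2\pi\Z$, then the bound $|x|\ge|X|/2$ for $|X|\le\ln2$ shows that $x_\eps$ reaches $-1/2$ within the time
\[
2\int_0^{\ln2}\frac{dX}{X/2+1+\cos(X/\eps)}\le2\Big(\eps+\sum_{1\le k\le1/\eps}2\pi\sqrt{\eps/k}\Big)<28 .
\]
Here we split off $[0,\eps]$ and used $X\ge k\eps$ on the $k$th following period of the cosine. Both cases occur for arbitrarily small $\eps$. Thus $x_\eps(28)$ has no limit, for any $x_0>0$ and any $z_0$.

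\section{Conclusion}

Analytic data, an exponentially stable manifold and a uniquely ergodic boundary layer impose nothing beyond continuity on an inward-pointing reduced average system. They also exclude none of its solutions as limits of the slow state. In the convergence statement of \cite{DANM}, Lipschitz continuity of the average can therefore be weakened to uniqueness of the reduced solution and no further. We have not tried to minimize the number of fast states.

\section{Appendix}

\subsection*{Proof of Lemma~\ref{lem:known}}

By \eqref{eq:avg}, $f_{av}$ is a uniform limit of continuous functions. Fix $S>0$. On a time interval of length $\eps S$, the slow state moves by $\Oh(\eps)$. By Gronwall's inequality, the fast state stays within $\Oh(\eps)$ of the boundary layer solution that has the same data at the start of the interval. The constants depend on $S$. The integral of $f(x,z,\eps)-f_{av}(x)$ over the interval thus has norm at most $\eps S(\gamma(S)+\Oh(\eps))$. Summing over intervals gives
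\[
\limsup_{\eps\to0}\ \max_{t\le T}\Big\|x_\eps(t)-x_0-\int_0^tf_{av}(x_\eps)\,dt'\Big\|\le T\gamma(S).
\]
Now let $S\to\infty$. The functions $x_\eps$ have a common Lipschitz constant, so the Arzel\`a--Ascoli theorem completes the proof. \hfill$\Box$

\subsection*{A construction used for Lemmas~\ref{lem:avg} and~\ref{lem:track}}

Let $p$ and $q\ge1$ be coprime integers. For every Lipschitz function $k$ on $\T^2$ and every $\theta$,
\begin{equation}\label{eq:riem}
\Big\|\frac1q\int_0^qk\big(\theta+\tau(1,p/q)\big)\,d\tau-\int_{\T^2}k\Big\|\le\frac{\operatorname{Lip}k}{q}.
\end{equation}
Indeed, the first term equals $\int_0^1\frac1q\sum_{i=0}^{q-1}k(\theta_1+\tau,\theta_2+\tau p/q+i/q)\,d\tau$, and the integrand is a Riemann sum.

A \emph{loop} is a map $C:\R^n\times\T\to GL(d,\R)$ such that $C$ and $C^{-1}$ are entire. Given a loop, put
\begin{equation}\label{eq:new}
\psi=q\theta_2-p\theta_1,\qquad B'(x,\theta)=B(x,\theta)C(x,\psi),\qquad \alpha'=\frac{p+\nu}{q}.
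\end{equation}
Then $B'$ is a gauge, and
\begin{equation}\label{eq:newA}
A_{\alpha',B'}=A_{\alpha',B}+\nu\,B(\partial_\psi C)C^{-1}B^{-1}.
\end{equation}
We use two properties of this construction.

(a) \emph{There are fractions $p/q$ with $q$ arbitrarily large such that $\Sigma(\alpha',B')\in\mathcal N$ for all sufficiently small $\nu>0$.} Indeed, $\Sigma(p/q,B)\in\mathcal N$ for all $p/q$ near $\alpha$. For fixed $p/q$, \eqref{eq:newA} shows that $\Sigma(\alpha',B')\to\Sigma(p/q,B)$ in $\mathcal E$ as $\nu\to0$.

(b) \emph{For every observable $h$, as $q\to\infty$,}
\begin{equation}\label{eq:Psi}
\Phi_{B'}^h(x,w)\to\Psi^h(x,w):=\int_0^1\Phi_B^h\big(x,C(x,\psi)w\big)\,d\psi ,
\end{equation}
\emph{together with the first derivatives in $w$, uniformly in $p$ and on compact subsets of $K\times(\R^d\setminus\{0\})$.} To see this, note that the translations by $\tau(1,p/q)$ preserve both $d\theta$ and $\psi$. Average the integrand of $\Phi^h_{B'}$, or its $w$-derivative, over these translations for $0\le\tau\le q$, and apply \eqref{eq:riem} with $\psi$ fixed. The claim follows because $\psi$ is uniformly distributed on $\T$.

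\subsection*{Proof of Lemma~\ref{lem:avg}}

For $b\in\R^n$, decompose $w\in\R^d$ as $w=w_1\hat b+(0,\pi_bw)$, where $\pi_bw=(w'-w_1b,w_d)\in\R^{n+1}$. Let $\ell(\psi)=(\cos2\pi k\psi)_{k=1}^{n+1}$, and for $N>0$ define
\[
Q_b(\psi)w=w+N\langle\ell(\psi),\pi_bw\rangle\,\hat b .
\]
Since $\pi_b\hat b=0$, the inverse of $Q_b$ is obtained by changing the sign of $N$. Choose a skew-symmetric matrix $J$ with $e^J=\operatorname{diag}(-1,\dots,-1,(-1)^{d-1})\in SO(d)$. Thus $e^Jw=-w$ whenever $w_d=0$. Put
\begin{equation}\label{eq:C1}
C(x,\psi)=e^{\chi(\psi)J}Q_{b(x)}(\psi).
\end{equation}
For now, let $b=u_B$ and let $\chi$ be the indicator function of $[\frac12,1)$. This $C$ is not yet a loop, but the integral in \eqref{eq:Psi} still defines $\Psi^h$, and both $\Psi^h$ and $\partial_w\Psi^h$ are continuous. As $\ell(1-\psi)=\ell(\psi)$,
\begin{equation}\label{eq:half}
\Psi^h(x,w)=\int_0^{1/2}\Big(\Phi_B^h\big(x,Q_b(\psi)w\big)+\Phi_B^h\big(x,e^JQ_b(\psi)w\big)\Big)\,d\psi .
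\end{equation}

\emph{Step 1: $\Psi^h$ is almost independent of $w$.} With $b=u_B(x)$, define
\[
m^h(x)=\tfrac12\big(\Phi_B^h(x,\hat b)+\Phi_B^h(x,-\hat b)\big).
\]
Since $f$ is even in $v$, \eqref{eq:adm} gives $m^f=F$. If $\pi_bw=0$, then $\Psi^h(x,w)=m^h(x)$. Otherwise, multiply $w$ by a positive number so that $r=\pi_bw$ is a unit vector. Then
\[
Q_b(\psi)w=\big(w_1+N\langle\ell(\psi),r\rangle\big)\hat b+(0,r).
\]
The coefficient of $\hat b$ exceeds $\sqrt N$ in absolute value unless $\langle\ell(\psi),r\rangle$ lies in a certain interval of length $2/\sqrt N$. The measure of these exceptional $\psi$ tends to zero as $N\to\infty$, uniformly in $r$ and in the interval. If it did not, compactness would give a nonconstant trigonometric polynomial with a level set of positive measure.

For all other $\psi$, a positive multiple of $Q_b(\psi)w$ is within $N^{-1/2}$ of $\hat b$ or of $-\hat b$. By \eqref{eq:half}, $\Psi^h(x,w)\to m^h(x)$ uniformly in $x\in K$ and $w\neq0$. Fix $N$ so that the difference is less than $\delta/4$ for all $h\in\mathcal H$.

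\emph{Step 2: condition \eqref{eq:adm} holds robustly.} For $u$ near $b=u_B(x)$, the vector $C(x,\psi)\hat u$ is a nonzero multiple of $(1,\tilde u,0)$, where
\[
\tilde u=b+\frac{u-b}{1+N\langle\ell(\psi),(u-b,0)\rangle}=u+\Oh(\|u-b\|^2).
\]
So at $u=u_B(x)$, the map $u\mapsto\Psi^f(x,\hat u)$ has the value $F(x)$ and the invertible derivative $D(x)=\partial_u\varphi_B(x,u_B(x))$.

Let $\varphi$ be a smooth map that is sufficiently close to $\Psi^f(x,\hat u)$, together with its $u$-derivative, on the compact set $\{x\in K,\ \|u-u_B(x)\|\le1\}$. Then
\[
u\mapsto u-D(x)^{-1}\big(\varphi(x,u)-F(x)\big)
\]
maps a small closed ball about $u_B(x)$, of radius independent of $x$, into itself, and its derivative there has norm at most $1/2$. Its fixed point is continuous in $x$, and $\partial_u\varphi$ is invertible at the fixed point. Hence $\varphi$ satisfies \eqref{eq:adm}, with the fixed point in place of $u_B(x)$.

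\emph{Step 3: approximation.} In \eqref{eq:C1}, replace $b$ by a polynomial map uniformly close to it on $K$, and $\chi$ by a trigonometric polynomial close to it in $L^1$. Now $C$ is a loop. Since $e^{\chi J}$ is orthogonal and Lipschitz in $\chi$, these replacements change $\Psi^h$ and $\partial_w\Psi^h$ as little as we wish on compact sets.

By (a), (b) and Step~2, we can choose $p/q$, and then $\nu$ with $\alpha'$ irrational, so that $B'$ is admissible, $\Sigma(\alpha',B')\in\mathcal N$, and
\[
\|\Phi_{B'}^h(x,w)-m^h(x)\|<\delta/2\qquad(h\in\mathcal H,\ x\in K,\ \|w\|=1).
\]
The functions $\theta\mapsto h(x,\theta,B'(x,\theta)w)$ form a compact family in the uniform norm. By Weyl's equidistribution theorem, their time averages along $\theta(0)+\tau(1,\alpha')$ converge to $\Phi^h_{B'}(x,w)$, uniformly in $x$, $w$ and $\theta(0)$. These are exactly the boundary layer averages of $h$, so every large $S$ has the required property. \hfill$\Box$

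\subsection*{Proof of Lemma~\ref{lem:track}}

We choose large numbers $a$ and $\Lambda$, a loop, a fraction $p/q$ and a small $\nu$, in this order.

\emph{Step 1: the loop.} Let $e_d$ be the last basis vector of $\R^d$, and define
\[
b(s,x)=a\,\hat u(s,x)+e_d,\qquad \kappa(s,x)=e_d+\int_0^s\Lambda e^{\Lambda s'}b(s',x)\,ds' .
\]
Then $b_d=1$ and $\kappa_d=e^{\Lambda s}$. Let $C$ be the identity matrix with its last column replaced by $\kappa$. We have
\[
(\partial_sC)C^{-1}=\kappa_d^{-1}(\partial_s\kappa)\,e_d^\top=\Lambda\,b\,e_d^\top .
\]
Extend the functions $\kappa_1,\dots,\kappa_{d-1}$ and $\ln\kappa_d$ from $s\in[0,P-1]$ to smooth $P$-periodic functions of $s$. Approximate them, together with their $s$-derivatives and uniformly for $x\in K$, by polynomials in $x$, $\cos(2\pi s/P)$ and $\sin(2\pi s/P)$. With $\psi=s/P$, the resulting matrix $C$ is a loop, and we can arrange that
\begin{equation}\label{eq:gen}
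\|(\partial_sC)C^{-1}-\Lambda\,b\,e_d^\top\|\le1\qquad(0\le s\le P-1,\ x\in K).
\end{equation}
Define $B'$ and $\alpha'$ by \eqref{eq:new}. The loop fixes every vector whose last entry is zero. Hence $\varphi_{B'}=\varphi_B$ exactly.

\emph{Step 2: the fast direction follows $b$.} Put $\eps=P\nu$, so that $\dot\psi=1/P$ along solutions. Let $s=s(\zeta)=P\psi(0)$, with $\psi(0)$ taken in $[0,1)$. This map is uniformly distributed. Assume from now on that $s\le P-T-1$ and $0\le t\le T$.

Write $v=B(x,\theta)w$, using the old gauge $B$. By \eqref{eq:newA},
\[
\dot w=(\partial_sC)C^{-1}w-B^{-1}(\partial_xB\cdot\dot x)\,w .
\]
Together with \eqref{eq:gen}, this gives
\begin{equation}\label{eq:w}
\dot w=\Lambda\,b(s+t,x)\,w_d+H(t)w,\qquad\|H(t)\|\le c_1,
\end{equation}
where $c_1$ depends only on $f$ and $B$.

Let $G(x_0)$ be the set of $\zeta$ for which $|w_d(0)|\ge\beta\|w(0)\|$. Both $B$ and $B^{-1}$ are bounded on $K\times\T^2$. So for each $\theta(0)$, the excluded directions $\sigma(0)$ lie in a band of width $\Oh(\beta)$ about a great sphere. Choose $\beta>0$, depending only on $B$ and $\delta$, so that $\lambda(G(x_0))>1-\delta$ for all $x_0\in K$.

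For $\zeta\in G(x_0)$, put $\bar w=w/w_d$ and $\Delta=\bar w-b(s+t,x(t))$. Since $b_d=1$, \eqref{eq:w} yields
\[
\dot\Delta=-\Lambda\Delta+H\bar w-(H\bar w)_d\,\bar w-\frac{d}{dt}\,b(s+t,x(t)).
\]
We have $\|\Delta(0)\|\le c_2:=1/\beta+\max_{[0,P]\times K}\|b\|$. While $\|\Delta\|\le c_2+1$, the sum of the last three terms is bounded by a constant $c_3$ that does not depend on $\Lambda$, the loop, $p/q$ or $\nu$. During that time,
\[
\|\Delta(t)\|\le c_2e^{-\Lambda t}+c_3/\Lambda .
\]
Take $\Lambda>2c_3$ so large that $c_2e^{-\Lambda/a}<1/2$. The bound then persists on $[0,T]$, so $w_d$ does not vanish there, and $\|\Delta(t)\|\le1$ for $t\ge1/a$. It follows that
\begin{equation}\label{eq:dir}
\|\bar w(t)/a-\hat u(s+t,x(t))\|\le2/a\qquad(1/a\le t\le T).
\end{equation}

\emph{Step 3: averaging over $\theta$.} In this step, implied constants depend only on $f$, $B$, $u$, $P$ and $T$. The function
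\[
k(t,x,\theta)=f\big(x,B(x,\theta)\,\hat u(s+t,x)\big)
\]
has Lipschitz constant $\Oh(1)$, and its mean over $\theta$ is $\varphi_B(x,u(s+t,x))$. Since $\dot x=f(x,B\bar w/a)$ and $\|\hat u\|\ge1$, \eqref{eq:dir} gives $\dot x=k(t,x,\theta)+\Oh(1/a)$ for $t\ge1/a$.

On a time interval of length $\eps q$, the variables $t$ and $x$ change by $\Oh(\eps q)$, and $\theta$ stays within $\nu\le\eps$ of one full period of an orbit of slope $p/q$. Applying \eqref{eq:riem} on consecutive intervals gives, for $t\le T$,
\[
x(t)=x_0+\int_0^t\varphi_B\big(x(t'),u(s+t',x(t'))\big)\,dt'+\Oh\Big(\frac1a+\frac1q+\eps q\Big).
\]
By Gronwall's inequality, $\|x-\xi\|_{[0,T]}=\Oh(1/a+1/q+P\nu q)$. Choose $a$ large, and then $\Lambda$ and the loop as above. By (a), we can then choose $q$ large and $\nu$ small so that this error is less than $\delta$, $\eps<\eps_0$, and $\Sigma(\alpha',B')\in\mathcal N$. \hfill$\Box$

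\subsection*{Proof of Lemma~\ref{lem:fb}}

There are smooth curves $\tilde y$, arbitrarily close to $y$ in $C^1[0,T+1]$, with the following properties: $\tilde y(0)=y(0)$; the derivative of $\tilde y$ never vanishes; and $\tilde y(\tau)=\tilde y(\tau')$ for only finitely many pairs $0\le\tau<\tau'\le T+1$, none of which has $\tau=0$.

For $n\ge2$, this follows from the density of immersions with normal crossings \cite[Chapters II--III]{GG}, applied on a slightly larger interval and followed by a small shift of the parameter and a small translation. For $n=1$, the equality $y(t_1)=y(t_2)$ implies $\int_{t_1}^{t_2}\dot y^2\,dt=\int_{t_1}^{t_2}F(y)\dot y\,dt=0$. Hence $y$ is monotone, and $\tilde y$ can be taken with a derivative of constant sign.

Let $D$ be the number of these pairs, and put $\beta_0=1/(2D+2)$. Choose a smooth function $\beta:\R\to(0,1]$ with $\beta(0)=1$ that equals $\beta_0$ at both members of every pair. For one pair, the values of $1/P_0$ for which $(\tau'-\tau)/P_0$ is within $\beta_0$ of an integer have density $2\beta_0$ in $(0,\infty)$. As $2\beta_0D<1$, there are arbitrarily small $P_0>0$ such that
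\begin{equation}\label{eq:miss}
\operatorname{dist}\big((\tau'-\tau)/P_0,\Z\big)>\beta_0\quad\text{for all $D$ pairs}.
\end{equation}
For such a small $P_0$, and for $0\le s\le(1-\delta)P_0$ and $0\le t\le T$, define $\tau=\tau_s(t)\in[0,T+1]$ by
\[
s+t=\tau+\beta(\tau)s .
\]
This is a smooth change of variable with $\tau_s(0)=0$. It tends to the identity in $C^1$, uniformly in $s$, as $P_0\to0$. The curves $\xi_s(t)=\tilde y(\tau_s(t))$ start at $y(0)$. By the choice of $\tilde y$ and then of $P_0$, we may assume that $\|\xi_s-y\|_{[0,T]}<\delta$ and $(\xi_s,\dot\xi_s)\in\Omega$.

We claim that
\[
\Gamma(s,t)=\big(s+t\bmod P_0,\ \xi_s(t)\big)\in(\R/P_0\Z)\times\R^n
\]
is an embedding. In the coordinates $(s,\tau)$ it reads $(\tau+\beta(\tau)s\bmod P_0,\ \tilde y(\tau))$. This is an immersion, because $\beta>0$ and the derivative of $\tilde y$ does not vanish. Suppose that $(s,\tau)$ and $(s',\tau')$ have the same image. If $\tau=\tau'$, then $\beta(\tau)(s-s')\in P_0\Z$, which forces $s=s'$. If $\tau<\tau'$, then $(\tau,\tau')$ is one of the $D$ pairs and $\tau'-\tau+\beta_0(s'-s)\in P_0\Z$, which contradicts \eqref{eq:miss}. Thus $\Gamma$ embeds the compact rectangle, and hence also a neighborhood of it.

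The formula $u(\Gamma(s,t))=U(\xi_s(t),\dot\xi_s(t))$ therefore defines a function on the image of the rectangle that extends smoothly to $(\R/P_0\Z)\times\R^n$. By \eqref{eq:U}, $\xi_s$ solves \eqref{eq:xi} for this feedback, so $\xi_s=\xi(\cdot;s,y(0))$ on $[0,T]$. \hfill$\Box$

\end{document}
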